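# Simplification of Fixed-Degree Taylor Models for Differential Inclusions over Unbounded Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor model methods for differential inclusions create parameters at every time step and must remove parameters to remain feasible. The errors of these simplifications accumulate. We prove that, for models of fixed degree, the accumulation can be avoided. We assume that the one-step maps have invertible linear parts and that arithmetic is exact. Our algorithm maintains a model with boundedly many parameters which, at every step, contains the generally nonconvex set obtained without simplification. It deviates from that set by at most a fraction $\varepsilon$ of its width in each direction. For fixed dimension, degree and number of new parameters per step, the memory is polynomial in $1/\varepsilon$. The bound depends neither on the system nor on the number of steps, and no stability is assumed. We also prove that the usual coefficient bound on the range of an unsimplified model is accurate up to a factor independent of the number of steps. The constants are large, and no implementation is reported.

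## 1 Introduction

In this paper we study how many parameters are needed to follow the reachable set of an uncertain nonlinear system for an arbitrarily long time. The question comes from input-affine differential inclusions
$$\dot x=f(x)+\sum_i g_i(x)v_i(t),\qquad |v_i(t)|\le V_i,\qquad x(0)=x_0, \tag{1}$$
with measurable disturbances $v_i$. A proof of safety requires sets that contain all reachable states, and such sets are useful only if they are not much too large.

Živanović Gonzalez, Collins, Geretti, Bresolin and Villa [1] compute these sets as Taylor models, that is, as polynomial images of a cube. On each step they replace the disturbances by finitely parameterized functions and turn the local error into further parameters. The number of parameters therefore grows linearly with the number of steps. Their implementation periodically retains the parameters with the largest coefficients and moves the others into an interval remainder. They single out better simplification as necessary for obtaining the full benefit of a high local order. They also observe that the bounding boxes by which accuracy is measured depend on the representation of a set.

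The difficulty is that a simplification cannot be undone. An error that is small when committed may later dominate, since the flow can stretch a thin direction or straighten a curved set. Even errors that are small in every direction add up over many steps. This is a nonlinear form of the wrapping effect.

### 1.1 Approach Used

After subtracting a reference trajectory, a Taylor model method of degree $d$ without simplification has the form
$$P_0=0,\qquad P_k(a_1,\dots,a_k)=\big[F_k(P_{k-1}(a_1,\dots,a_{k-1}),a_k)\big]_d . \tag{2}$$
Here $a_k\in[-1,1]^m$ contains the new parameters, $F_k$ is the polynomial one-step map on $\mathbb R^n$, and $[\cdot]_d$ removes the terms of degree above $d$. We assume that $F_k(0,0)=0$ and that $D_yF_k(0,0)$ is invertible, as it is for a flow. Put
$$U_k=P_k([-1,1]^{mk}),\qquad \widehat U_k=\operatorname{conv}(U_k\cup-U_k).$$

Our main result, Theorem 9, gives an algorithm in exact arithmetic that reads the maps $F_k$ one at a time. It returns polynomials $Q_k$ of degree at most $d$ in $p$ parameters with
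$$U_k\subseteq Q_k([-1,1]^p)\subseteq U_k+\varepsilon\widehat U_k\qquad\text{for all }k. \tag{3}$$
Both $p$ and the total memory are at most $C\varepsilon^{-C}$, where $C=C(n,m,d)$. The work per step is bounded independently of $k$. Since $0\in U_k$, every point of the simplified set has a counterpart in $U_k$ from which it differs, in all directions at once, by at most $\varepsilon$ times the width of $U_k$. Thus (3) controls the nonconvex set itself, however thin it is.

The proof needs a second result, Theorem 4. For every $\xi$, the sum of the absolute coefficients of $\langle\xi,P_k\rangle$ is at most $C$ times its maximum modulus on the cube. Hence the standard range bound does not deteriorate as parameters accumulate.

We first lift (2) to a product of matrices depending on the parameters. A moving box supplies coordinates in which these matrices are triangular and the error budgets add up. On a long interval, some coordinates hardly change, while the others forget their past. If the interval is cut at suitable places, the matrix product is then close to a Minkowski sum of independent pieces, and such sums can be stored in bounded memory. The pieces are treated recursively, and the depth of the recursion is bounded by the lifted dimension.

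### 1.2 Related Works

For Taylor models and polynomial zonotopes [2, 3], the available techniques include shrink wrapping [4], symbolic remainders [5] and order reduction [3]. They give valid enclosures. We know of no earlier bound of the form (3) for nonlinear models that is uniform in the number of steps.

More is known for convex sets, which correspond to $d=1$. Lohner's method [6] uses a moving coordinate frame, and Kühn's cascade reduction [7] gives subexponential overestimation. Wrapping can be avoided for time-invariant linear systems [8]. The cost of repeated zonotope reduction is studied in [9]. A single zonotope can be approximated with $O(n/\varepsilon^2)$ generators [10]. Streaming versions use memory polylogarithmic in the length of the stream [11], or a bounded number of machine words for polynomially bounded integer data [12]. These results concern sums of segments and do not describe the set $U_k$ when $d\ge2$.

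For general polynomials of degree $d$ in $p$ variables, the ratio in Theorem 4 can have order $p^{(d-1)/2}$; see [13]. The closest results that we know are bounds on sums of Fourier coefficients of branching programs of bounded width. They are independent of the length for regular programs [14] and polylogarithmic in general [15]. Our transitions are real matrices without bounds on their entries, and we use the bounded degree instead.

Several ingredients have known sources:

- The lifting is Carleman linearization, as used for Volterra series in [16].
- Doubling scales and flattening old batches follows Chan's streaming algorithm for extents [17].
- Our division of time is modeled on arch factorizations of words [18].
- Replacing fast motion by sums of independent pieces is the idea behind averaging in control [19].
- We also use recombination [20] and random signs as in decoupling arguments [21].

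Section 2 fixes the notation. Section 3 constructs the moving box and proves the range bound. Section 4 estimates the errors of the operations used in simplification. Section 5 gives the algorithm, proves (3) and applies it to (1). Section 6 discusses what remains open.

## 2 Preliminaries

The letter $C$ denotes constants that depend only on $n,m,d$. Absolute values and inequalities between vectors or matrices are taken entrywise. Time intervals $(s,t]$ consist of integers. We put $\operatorname{sign}0=0$.

We write $[g]$ for the segment from $-g$ to $g$, and $h_K(\xi)=\max_{x\in K}\langle\xi,x\rangle$ for the support function. Sums of sets are Minkowski sums. The zonotope $\sum_j[g_j]$ has support function $\sum_j|\langle\xi,g_j\rangle|$.

All parameters range over $[-1,1]$, and $\operatorname{ran}P$ is the image of the parameter cube. For a scalar polynomial, $\|P\|_1$ is the sum of the absolute coefficients and $\|P\|_\infty$ is the maximum modulus on the cube.

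All norms on polynomials of degree at most $d$ in a fixed number $p$ of variables are equivalent. In particular, $P$ is Lipschitz on the cube with constant $c(p,d)\|P\|_\infty$. Its maximum can therefore be found up to $\delta\|P\|_\infty$ on a finite grid depending only on $p,d,\delta$.

**Theorem 1 (Shapley–Folkman).** *Let $A_1,\dots,A_r\subset\mathbb R^q$ be compact. Every point of $\operatorname{conv}\sum_jA_j$ is a sum of points $x_j\in\operatorname{conv}A_j$, with $x_j\in A_j$ for all but at most $q$ indices.*

A proof is given in [22]. Consequently, if all $A_j$ lie in the ball of radius $\delta$ of some norm, their sum is within Hausdorff distance $2q\delta$ of its convex hull.

**Definition 2.** A sequence of polynomial maps $F_k:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is *admissible* if, for every $k\ge1$,

- $F_k$ has degree at most $d$,
- $F_k(0,0)=0$, and
- $D_yF_k(0,0)$ is invertible.

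Its *unsimplified Taylor models* are the polynomials $P_k$ in (2).

No bound on the coefficients is imposed. A box of initial states can be introduced by an extra first step.

## 3 The Bounding Error

Throughout Sections 3 and 4 we fix an admissible sequence.

### 3.1 Single-step lifting

Write $P_k=y_k^{(1)}+\dots+y_k^{(d)}$, where $y_k^{(j)}$ is homogeneous of degree $j$. Give the components of $y^{(j)}$ weight $j$, and those of $a_k$ weight one. By (2), $y_k^{(j)}$ is a weighted homogeneous polynomial of weight $j$ in $y_{k-1}^{(1)},\dots,y_{k-1}^{(d)},a_k$.

Let $Y_k\in\mathbb R^{N+1}$ list all monomials of weight at most $d$ in the components of the $y_k^{(j)}$, in order of increasing weight. The coordinates are numbered $0,\dots,N$, and coordinate $0$ is the constant $1$. Then
$$Y_k=\sum_{|\mu|\le d}a_k^\mu M_{k,\mu}Y_{k-1},\qquad Y_0=e_0,\qquad P_k=\pi Y_k,$$
where $M_{k,\mu}$ raises the weight by $|\mu|$ and $\pi$ is a fixed linear map.

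At $a_k=0$, the step sends $y^{(j)}$ to $D_yF_k(0,0)y^{(j)}$ plus a polynomial in the lower parts. This triangular substitution has a weight-preserving polynomial inverse, so $M_{k,0}$ is invertible. Set
$$\Phi_k=M_{k,0}\cdots M_{1,0},\qquad X_k=\Phi_k^{-1}Y_k,\qquad A_{k,\mu}=\Phi_k^{-1}M_{k,\mu}\Phi_{k-1}.$$
We obtain
$$X_k=\Big(\mathrm{Id}+\sum_{1\le|\mu|\le d}a_k^\mu A_{k,\mu}\Big)X_{k-1},\qquad X_0=e_0,\qquad P_k=\pi\Phi_kX_k. \tag{4}$$
The matrix $A_{k,\mu}$ also raises the weight by $|\mu|$.

### 3.2 A moving box

We need an auxiliary procedure that receives a finite list $\Gamma_1(k)\subset\mathbb R^q$ at each time $k$ and maintains a box
$$E_k=\sum_{i=1}^qW_i[b_i],\qquad b_i\in e_i+\operatorname{span}(e_{i+1},\dots,e_q).$$
Level $i$ also stores a number $T_i$ and a vector $s_i$. Initially $b_i=e_i$, and $W_i,T_i,s_i$ are zero.

At time $k$ the levels act in increasing order. Level $i$ receives a list $\Gamma_i(k)\subset\operatorname{span}(e_i,\dots,e_q)$ and does the following, with sums taken over $g\in\Gamma_i(k)$.

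1. It adds $\sum\operatorname{sign}(g_i)g$ to $s_i$ and sets $W_i'=W_i+\sum|g_i|$.
2. If $W_i'>2T_i$, it makes a *renewal*: it sets $b_i'=s_i/(W_i'-T_i)$, and then $T_i=W_i'$ and $s_i=0$. Otherwise $b_i'=b_i$.
3. It forms $\Gamma_{i+1}(k)$ from the vectors $g-g_ib_i'$ and the vector $W_i(b_i-b_i')$. It then replaces $(W_i,b_i)$ by $(W_i',b_i')$.

Before a renewal, the $i$th coordinate of $s_i$ is $W_i'-T_i$, so $b_i'$ has the required form. A *phase* of level $i$ is an interval $(s,t]$ between consecutive renewals, or between time $0$ and the first renewal. The phases of one level are disjoint.

**Lemma 3.** *Fix $\xi$ and put $f_i(I)=\sum_{k\in I}\sum_{g\in\Gamma_i(k)}|\langle\xi,g\rangle|$. For every $k$:*

*(a) $E_k\supseteq E_{k-1}+\sum_{g\in\Gamma_1(k)}[g]$;*

*(b) $h_{E_k}(\xi)\le9^qf_1((0,k])$;*

*(c) if $f_1((0,k])>0$, then some phase $I\subseteq(0,k]$ has $f_1(I)\ge25^{-q}f_1((0,k])$.*

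*Proof.* Step 3 gives
$$W_i[b_i]+\sum_{\Gamma_i(k)}[g]\subseteq W_i'[b_i']+\sum_{\Gamma_{i+1}(k)}[g].$$
All vectors of $\Gamma_{q+1}(k)$ vanish, so (a) follows.

Let $T_J,b_J$ be the values created at the end of a phase $J$ of level $i$. The denominator in step 2 exceeds $T_J/2$. Hence
$$T_J|\langle\xi,b_J\rangle|\le2f_i(J).$$
In the lists of step 3, $b_J$ occurs with total absolute coefficient at most $4T_J$. Indeed, the coefficient is $T_J$ when it is created, at most $T_J$ in total before the next renewal, and at most $2T_J$ at that renewal. The initial value of $b_i$ occurs with coefficient zero. Therefore
$$f_{i+1}(I)\le f_i(I)+8\sum_Jf_i(J), \tag{5}$$
where $J$ ranges over the phases of level $i$ ending in $I$, together with the last one ending before $I$. At most two of these are not contained in $I$. Since $W_i\le2T_i$, we also have
$$h_{E_k}(\xi)\le4\sum_if_i(J_i), \tag{6}$$
where $J_i$ is the last phase of level $i$ in $(0,k]$. A level without such a phase contributes zero.

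For $I=(0,k]$, (5) gives $f_{i+1}(I)\le9f_i(I)$. Together with (6), this proves (b).

For (c), let $\beta$ be the largest value of $f_1$ on a phase contained in $(0,k]$, or zero if there is none. Induction using (5) gives
$$f_i(I)\le25^{i-1}\max\{f_1(I),\beta\}$$
for all intervals $I\subseteq(0,k]$, since $1+8+2\cdot8=25$. By (a) and (6), $f_1((0,k])\le h_{E_k}(\xi)\le25^q\beta$. □

### 3.3 Error of the range bound

**Theorem 4.** *For every admissible sequence, every $k$ and every $\xi\in\mathbb R^n$,*
$$\|\langle\xi,P_k\rangle\|_1\le C\,\|\langle\xi,P_k\rangle\|_\infty .$$
*The same holds for each homogeneous part of $P_k$.*

*Proof.* Fix a final time $K$. By (4), it suffices to treat $R=\langle\xi,X_K\rangle$ for arbitrary $\xi\in\mathbb R^{N+1}$.

*Step 1: independent variables.* Replace each $a_l^\mu$ in (4) by a new variable $u_{l,\mu}$. The resulting polynomial $\widetilde R$ has the same coefficients as $R$. It has degree at most $d$ and is affine in each block $u_l=(u_{l,\mu})_\mu$. Thus $|\widetilde R|\le\|R\|_\infty$ whenever every $u_l$ belongs to
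$$\mathcal K=\operatorname{conv}\{(a^\mu)_{1\le|\mu|\le d}:a\in[-1,1]^m\}.$$
Monomials are linearly independent, so $\mathcal K$ has an interior point $u^*$. Choose $\gamma=\gamma(m,d)>0$ so that $u^*+t(u_l-u^*)\in\mathcal K$ for $|t|\le\gamma$ and all $u_l$ in the unit cube. Make this substitution in all blocks with the same $t$. We get a polynomial in $t$ of degree at most $d$, bounded by $\|R\|_\infty$ on $[-\gamma,\gamma]$. Its value at $t=1$ yields
$$\|\widetilde R\|_\infty\le C\|R\|_\infty. \tag{7}$$

Define zonotopes
$$V_k^0=[e_0],\qquad V_k^{j+1}=\sum_{l\le k}\sum_\mu A_{l,\mu}V_{l-1}^j.$$
Then $\|R\|_1=\sum_{j=0}^dh_{V_K^j}(\xi)$. We construct random inputs that realize a fixed fraction of each term.

*Step 2: random inputs.* There are $d$ stages, with independent random choices. Stage $j$ selects a family of disjoint intervals in $(0,K]$, called *windows*, and a vector $\zeta_I$ for each window. These choices are specified in Step 3. It then draws independent uniform variables $\omega_I\in\{-1,0,1\}$.

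A time is *$j$-free* if it lies in no window of stages $1,\dots,j$ with $\omega_I\ne0$. Let $\chi_l^j$ be the indicator that $l$ is $j$-free. A time has *color $j$* if it is $(j-1)$-free but not $j$-free.

Put $S_k^0=e_0$. If $l$ has color $j$ and lies in the stage-$j$ window $I$, set
$$u_{l,\mu}=\omega_I\operatorname{sign}\langle\zeta_I,A_{l,\mu}S_{l-1}^{j-1}\rangle,\qquad A_l=\sum_\mu u_{l,\mu}A_{l,\mu}.$$
Let $S_k^j$ be the sum of $A_{l_j}\cdots A_{l_1}e_0$ over all $l_1<\dots<l_j\le k$ whose colors are $1,\dots,j$ in some order. An input of color $j$ depends only on stages up to $j$. No input depends on the variable $\omega_I$ of a window that has not yet begun.

We claim that the choices can be made so that
$$\mathbb E\big[\chi_{k+1}^j|\langle\xi,S_k^j\rangle|\big]\ge c_jh_{V_k^j}(\xi)\qquad(0\le k\le K,\ \xi\in\mathbb R^{N+1}), \tag{8}$$
where $c_j>0$ depends only on $N,j$. For $j=0$ this holds with $c_0=1$.

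*Step 3: choice of windows.* Assume (8) for $j$. Apply Section 3.2 to the generators of $\sum_\mu A_{l,\mu}V_{l-1}^j$, $l=1,\dots,K$. For each phase $I$, define the seminorm
$$\psi_I(\xi)=\sum_{l\in I}\sum_\mu\mathbb E\big[\chi_l^j|\langle\xi,x_{l,\mu}\rangle|\big],\qquad x_{l,\mu}=A_{l,\mu}S_{l-1}^j.$$
By (8), $\psi_I(\xi)\ge c_jf_1(I)$. Choose a $3^{-j}/4$-net $\zeta_{I,1},\dots,\zeta_{I,M}$ of $\{\psi_I=1\}$ in this seminorm, arbitrarily if $\psi_I=0$. The volume bound allows $M$ to depend only on $N,j$.

Stage $j+1$ picks one of the $N+1$ levels and one index $t\le M$, uniformly at random. Its windows are the phases of that level, and $\zeta_I=\zeta_{I,t}$.

Fix $k,\xi$ with $h_{V_k^{j+1}}(\xi)>0$. Lemma 3(c) gives a phase $I\subseteq(0,k]$ with
$$\psi_I(\xi)\ge c_j25^{-N-1}h_{V_k^{j+1}}(\xi). \tag{9}$$
Scale $\xi$ so that $\psi_I(\xi)=1$. Condition on choosing the level of $I$ and an index with $\psi_I(\xi-\zeta_I)\le3^{-j}/4$. This event has probability $1/((N+1)M)$. With $\omega_I$ the variable of stage $j+1$, it suffices to prove that, conditionally,
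$$\mathbb E\big[\chi_{k+1}^{j+1}\,\omega_I\,\langle\xi,S_k^{j+1}\rangle\big]\ge3^{-j-2}. \tag{10}$$

*Step 4: cancellation.* Condition also on the levels and indices of all stages and on all absolute values $|\omega_J|$. This fixes the colors. Consider a term of $S_k^{j+1}$. Let its last time have color $c$ and lie in the stage-$c$ window $J$.

Reversing $\omega_J$ reverses the last factor. Factors of smaller color do not depend on $\omega_J$. Times of larger color cannot lie in $J$, so those occurring in this term precede $J$, and their factors are also unchanged. The term therefore changes sign. It contributes zero to (10) unless $c=j+1$ and $J=I$.

It follows that the left side of (10) equals
$$\kappa\sum_{l\in I}\sum_\mu\mathbb E\big[\chi_{k+1}^j\chi_l^j\operatorname{sign}\langle\zeta_I,x_{l,\mu}\rangle\,\langle\xi,x_{l,\mu}\rangle\big]. \tag{11}$$
Here $\kappa$ is the probability that $\omega_I\neq0$ and that the stage-$(j+1)$ window containing $k+1$, if any, has variable zero. Since $k+1\notin I$, we have $\kappa\ge2/9$.

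For a fixed $l$, expose the levels and indices of the first $j$ stages, and the variables of their windows that contain a time at most $l$. These determine $\chi_l^j$ and $x_{l,\mu}$. If $\chi_l^j=1$, an exposed window containing $k+1$ also contains $l$, and so has variable zero. At most $j$ other windows of these stages contain $k+1$. Hence $\chi_{k+1}^j=1$ with conditional probability at least $3^{-j}$. Since
$$\operatorname{sign}\langle\zeta,x\rangle\,\langle\xi,x\rangle\ge|\langle\xi,x\rangle|-2|\langle\xi-\zeta,x\rangle|,$$
expression (11) is at least $\frac29\big(3^{-j}-2\psi_I(\xi-\zeta_I)\big)\ge3^{-j-2}$. This proves (10), and (9) gives (8) for $j+1$.

*Step 5: conclusion.* Fix an outcome. Multiply the inputs of color $c\le j$ by $t_c\in[-1,1]$, and set all other inputs to zero. Then $\langle\xi,S_K^j\rangle$ is the coefficient of $t_1\cdots t_j$ in the resulting restriction of $\widetilde R$. That restriction has degree at most $d$ in $j\le d$ variables. By (7), $|\langle\xi,S_K^j\rangle|\le C\|R\|_\infty$. Now apply (8) and sum over $j$. □

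## 4 The Simplification Error

### 4.1 Triangular form

Let $Z_k^j$ be the zonotope generated by the coefficients of degree $j$ of $X_k$. It lies in the coordinate space of weight $j$. By (4),
$$Z_k^0=[e_0],\qquad Z_k^j=Z_{k-1}^j+\sum_{1\le|\mu|\le j}A_{k,\mu}Z_{k-1}^{j-|\mu|}.$$
Put $E_k^0=[e_0]$. In each space of weight $j\ge1$, run the procedure of Section 3.2 on the generators of $\sum_{1\le|\mu|\le j} A_{k,\mu}E_{k-1}^{j-|\mu|}$, and call its box $E_k^j$. The dimensions of these spaces sum to $N$. Lemma 3 and induction on $j$ therefore give
$$Z_k^j\subseteq E_k^j\subseteq9^NZ_k^j. \tag{12}$$

Write $\sum_{j=0}^dE_k^j=\{B_kz:|z|\le W(k)\}$, where $B_k$ is block diagonal and unit lower triangular. The vector $W(k)$ is nondecreasing in $k$, $W(0)=e_0$, and $W_0(k)=1$. Define
$$G_k(a)=B_k^{-1}\Big(\mathrm{Id}+\sum_\mu a^\mu A_{k,\mu}\Big)B_{k-1}.$$
Call a lower triangular polynomial matrix *graded* if its $(i,l)$ entry is homogeneous of degree $\operatorname{weight}(i)-\operatorname{weight}(l)$. Sums and products of graded matrices are graded, and they have degree at most $d$. Each $G_k$ is graded and has unit diagonal.

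For $I=(s,t]$, put $G_I=G_t(a_t)\cdots G_{s+1}(a_{s+1})$ and $w_I=W(t)-W(s)$. By Lemma 3(a), each step maps the old box into the new one. Since the diagonal entries are one, this means that
$$|G_I|W(s)\le W(t),\qquad |G_I-\mathrm{Id}|W(s)\le w_I \tag{13}$$
for all parameter values. Moreover, $X_k=B_kG_{(0,k]}e_0$.

Two sets of matrices are *$v$-close on $W$* if each member of either set differs from a member of the other by a matrix $E$ with $|E|W\le v$. These errors add under Minkowski sums, and they remain valid when $W$ is decreased.

A *$\theta$-model* of $I=(s,t]$ is a graded matrix $H$ with unit diagonal such that $\operatorname{ran}H$ and $\operatorname{ran}G_I$ are $\theta w_I$-close on $W(s)$. When we add or multiply models, we always give them disjoint parameters.

### 4.2 Error of products

**Lemma 5.** *If $\theta\le1/N$, the product of any number of $\theta$-models of consecutive intervals is a $2N\theta$-model of their union.*

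*Proof.* Let the intervals be $I_l=(t_{l-1},t_l]$, with $t_0=s$. Starting from a value of either product, choose matching values $H_l$ and $G_{I_l}$ of all factors. For $|z|\le W(s)$, let $\tilde z^l$ and $z^l$ be the images of $z$ under the respective partial products. Their difference changes at step $l$ by
$$(H_l-\mathrm{Id})(\tilde z^{l-1}-z^{l-1})+(H_l-G_{I_l})z^{l-1}.$$
Put $c_i=(1+\theta)^i-1$. We show by induction on $i$ that
$$|\tilde z_i^l-z_i^l|\le c_i\big(W_i(t_l)-W_i(s)\big)\qquad\text{for all }l.$$
This is clear for $i=0$. Row $i$ of the increment involves only earlier coordinates. By (13), its modulus is at most
$$\big((1+\theta)c_{i-1}+\theta\big)(w_{I_l})_i=c_i(w_{I_l})_i.$$
Sum over $l$ and use $c_N\le2N\theta$. □

We next replace a long product by a sum. Fix a small $\delta$ such that $1/\delta$ is an integer. Coordinate $i$ is *active* on $(s,t]$ if $W_i(t)>(1+\delta)W_i(s)$. The *rank* of an interval is its number of active coordinates, and is at most $N$. A coordinate active on a subinterval is active on the whole interval.

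Let $I$ have rank at most $r$. Starting from the left, successively split off the shortest nonempty intervals of rank $r$, called *arches*. What remains is empty or has rank below $r$. For $r=0$, every step is an arch. Each arch has exactly the same active coordinates as $I$.

Combine consecutive arches into *packets* of $N\delta^{-2}$ arches, and consecutive packets into *groups* of $N/\delta$ packets. For each coordinate, fewer than $1/\delta$ packets carry more than a fraction $\delta$ of its growth over a group. Every complete group therefore contains a packet $J$ with
$$w_J\le\delta w_{\text{group}}. \tag{14}$$
Choose the first such packet in each complete group and cut $I$ at its left end. The resulting intervals $I_0,\dots,I_q$ are the *pieces* of $I$. Extending $I$ to the right, with rank still at most $r$, does not change earlier cuts.

**Lemma 6.** *For all parameter values, the pieces of $I=(s,t]$ satisfy*
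$$\Big|G_I-\mathrm{Id}-\sum_{l=0}^q(G_{I_l}-\mathrm{Id})\Big|W(s)\le(2N+2)\delta w_I.$$

*Proof.* Fix $|z|\le W(s)$. On a piece with left end $\tau$, compare the true trajectory with one restarted from $z$:
$$e(k)=G_{(s,k]}z-G_{(\tau,k]}z.$$
The matrix in the statement sends $z$ to
$$\sum_{k\in I}(G_k-\mathrm{Id})e(k-1), \tag{15}$$
where $e$ belongs to the piece containing $k$. On the first piece, $e=0$.

Every other piece begins with a chosen packet. On such a piece, $e(k)=G_ke(k-1)$, $|e(k)|\le2W(k)$, and coordinate $0$ of $e$ vanishes. We claim that, once $i\delta^{-2}$ arches of the piece have elapsed,
$$|e_j(k)|\le2i\delta W_j(k)\qquad(j\le i). \tag{16}$$

We use induction on $i$. If coordinate $i$ is not active on $I$, (13) shows that both trajectories stay within $\delta W_i(s)$ of $z_i$. This suffices.

If it is active, let $\tau'$ be the time after $(i-1)\delta^{-2}$ arches. After another $\delta^{-2}$ arches we have $W_i(\tau')\le\delta W_i(k)$, since $(1+\delta)^{\delta^{-2}}\ge1/\delta$. Triangularity, (13) and the induction hypothesis give
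$$|e_i(k)|\le2W_i(\tau')+2(i-1)\delta\big(W_i(k)-W_i(\tau')\big)\le2i\delta W_i(k).$$
This proves (16).

Thus $|e|\le2N\delta W$ from the end of the chosen packet onward. The steps outside chosen packets contribute at most $2N\delta w_I$ to (15). By (14), those inside contribute at most $2\delta w_I$. □

### 4.3 Error of sums

**Lemma 7.** *Fix $W\ge0$ and a sufficiently small $\delta$. Suppose that matrices $D_1,D_2,\dots$ arrive with vectors $v_j\ge0$, where*

- *$D_j$ is graded, has zero diagonal and has at most $p$ parameters, and*
- *$|D_j|W\le v_j$ on the parameter cube, and $(v_j)_0=0$.*

*Then one can maintain a graded matrix $D$ with zero diagonal and at most $C\delta^{-C}p$ parameters such that $\operatorname{ran}D$ and $\sum_j\operatorname{ran}D_j$ are $C\delta\sum_jv_j$-close on $W$. The memory is at most $C(p/\delta)^C$. The work per input is bounded in terms of $N,d,p,\delta$.*

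*Proof. A known scale.* First suppose that we know $\sigma$ with $\sum_jv_j\le\sigma$. We obtain an error $C\delta\sigma$.

Represent a matrix $E$ by the entries $E_{il}W_l/\sigma_i$, and use the maximum row sum norm. Rows with $\sigma_i=0$ can be omitted, since $|E|W$ vanishes there for every linear combination $E$ of the inputs. Then $\operatorname{ran}D_j$ lies in the ball of radius $t_j=\max_i(v_j)_i/\sigma_i$, and $\sum_jt_j\le N$.

Discard inputs with $t_j=0$, and keep the at most $N/\delta$ inputs with $t_j>\delta$. Call the others small.

Fix a $\delta$-net $\Xi$ of the dual unit ball, of size at most $C\delta^{-C}$. For each small input, compute on a parameter grid the values $\tilde h_j(\zeta)$, $\zeta\in\Xi$, of its support function to accuracy $\delta t_j$. Maintain weights $\lambda_j\ge0$ on the small inputs with
$$\sum_j\lambda_j(t_j,\tilde h_j)=\sum_j(t_j,\tilde h_j).$$
A new input receives weight one. Whenever more than $|\Xi|+1$ weights are positive, move them along a linear dependence of these vectors until one vanishes, and delete that input.

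The support functions of $\sum_j\operatorname{ran}D_j$ and $\sum_j\lambda_j\operatorname{ran}D_j$, summed over small inputs, differ by at most $2N\delta$ on $\Xi$. Both are $N$-Lipschitz. Hence the convex hulls of the two sums are within distance $4N\delta$.

For output, replace each retained $\lambda_jD_j$ by the sum of $L_j=\lceil\lambda_jt_j/\delta\rceil$ copies of $(\lambda_j/L_j)D_j$ with disjoint parameters. This leaves the convex hull unchanged and uses at most $|\Xi|+1+N/\delta$ copies. Each copy, like each small input, has radius at most $\delta$. By Theorem 1, both sums are within $C\delta$ of their convex hulls. Adding the large inputs gives the required matrix.

*Unknown scales.* We use induction on the size $q$ of a fixed set of rows supporting all $v_j$. For $q=0$, output zero.

For $q>0$, divide the inputs into batches with scales $\sigma_l$, starting from $\sigma_1=0$. Let $u_l$ be the sum of the vectors $v_j$ in batch $l$. The batch closes as soon as $u_l$ exceeds $\sigma_l$ in some row; we say that this row *overflows*. Store its last input exactly and treat the others as above. Then set
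$$\sigma_{l+1}=\tfrac12\sigma_l+2^Nu_l.$$
The scales defined so far satisfy
$$\sum_l\sigma_l\le2^{N+1}\sum_jv_j. \tag{17}$$
The matrix $D^{(l)}$ representing a closed batch has error at most $C\delta\sigma_l$. For small $\delta$,
$$|D^{(l)}|W\le u_l+C\delta\sigma_l\le\sigma_{l+1}.$$

Put $\ell=\lceil\log_2(1/\delta)\rceil$ and retain the last $N\ell$ closed batches. When batch $l+N\ell$ closes, some row $i$ has overflowed at least $\ell$ times since batch $l$. Its scale grows by a factor at least $2^N$ at an overflow, and at worst halves otherwise. Thus
$$(\sigma_{l+1})_i\le\delta(\sigma_{l+N\ell+1})_i.$$
Set row $i$ of $D^{(l)}$ to zero, at an error of at most $\delta\sigma_{l+N\ell+1}$. Pass the result to a copy of the procedure for the remaining $q-1$ rows, with the bound $\sigma_{l+1}$ restricted to those rows. We keep one such copy for each of the $q$ choices of $i$.

The output is the sum of the current batch, the retained batches and the outputs of these copies. The errors from batches, deleted rows and recursive copies are each at most $C\delta\sum_l\sigma_l$ in total. Now use (17). The recursion has depth at most $N$, and each level multiplies the number of parameters by at most $C\delta^{-C}$. Each input closes at most one batch per level, so the bounds on memory and work follow. □

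## 5 Implementation

For $r=0,\dots,N$ we define a procedure $\mathcal A_r$. Started at time $s$, it maintains a model of $(s,k]$ for as long as this interval has rank at most $r$. It runs one instance of Lemma 7 with $W=W(s)$. It stores the factors and endpoint values of $W$ for the arches after the last cut. If $r>0$, it also runs a copy of $\mathcal A_{r-1}$ on the unfinished arch.

**Algorithm 8.** On receiving $G_k$ and $W(k)$, the procedure $\mathcal A_r$ acts as follows. Let $s'$ be the end of its last arch, or $s$ if there is none.

1. If $(s',k]$ has rank below $r$, pass the step to $\mathcal A_{r-1}$.
2. Otherwise close the arch. Store the model of $(s',k-1]$, which is the identity if this interval is empty, and store $G_k$. If $r>0$, restart $\mathcal A_{r-1}$ at time $k$.
3. If a group has just been completed, make its cut as in (14). Multiply the stored factors of the newly finished piece $J$ to obtain $H_J$. Pass $H_J-\mathrm{Id}$ to Lemma 7 with the bound $2w_J$, and delete those factors.
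4. Return $D+H$, where $D$ is the output of Lemma 7 and $H$ is the product of the factors after the last cut, including the model of the unfinished arch.

The complete algorithm updates the lifting and the boxes, computes $G_k$ and $W(k)$, and passes them to $\mathcal A_N$, started at time $0$.

**Theorem 9.** *Let $n,m,d\ge1$ and $0<\varepsilon<1$. If*

- *the maps $F_k$ are admissible and are supplied one at a time, and*
- *arithmetic operations and comparisons are exact,*

*then the algorithm, with a suitable $\delta$, yields after every step a polynomial $Q_k$ of degree at most $d$ such that*
$$U_k\subseteq\operatorname{ran}Q_k\subseteq U_k+\varepsilon\widehat U_k.$$
*The number of parameters and the number of stored reals are at most $C\varepsilon^{-C}$. The work per step is bounded in terms of $n,m,d,\varepsilon$. The same holds with $P_k$ replaced by any of its homogeneous parts.*

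*Proof.* We show by induction that $\mathcal A_r$ returns a $\theta_r$-model with at most $p_r$ parameters, where $\theta_{-1}=p_{-1}=0$ and
$$\theta_r=2N\theta_{r-1}+C\delta,\qquad p_r\le C\delta^{-C}(p_{r-1}+m). \tag{18}$$
Take $\delta$ small enough that all $\theta_r\le1/(2N)$.

Each stored factor is a $\theta_{r-1}$-model. By Lemma 5, the product $H_J$ for a piece is a $2N\theta_{r-1}$-model. Together with (13), this gives $|H_J-\mathrm{Id}|W(s)\le2w_J$, so Lemma 7 applies.

On $I=(s,k]$ there are three errors, all measured on $W(s)$:

- Replacing the product of the pieces by a sum costs $(2N+2)\delta w_I$, by Lemma 6.
- Replacing each piece by its model costs $2N\theta_{r-1}w_I$ in total. The pieces have disjoint parameters, so their values can be matched independently.
- Storing the sum of the finished pieces costs $C\delta w_I$, by Lemma 7.

A piece contains at most $2N^2\delta^{-3}$ arches, including an unfinished one. This proves (18). Hence $\theta_N\le C\delta$ and $p_N\le C\delta^{-C}$.

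Only one copy of each $\mathcal A_r$ runs at a time, and it finishes at most one piece per step. All stored polynomials have degree at most $d$. The memory is therefore at most $C\delta^{-C}$, and the work per step is bounded.

Let $H$ be the output of $\mathcal A_N$, with parameters $b$. Using $N$ further parameters $u_i$, define
$$Q_k(b,u)=\pi\Phi_kB_k\Big(H(b)e_0+\theta_N\sum_{i=1}^NW_i(k)u_ie_i\Big).$$
Recall that $P_k=\pi\Phi_kB_kG_{(0,k]}e_0$ and $W(0)=e_0$. The definition of a model gives
$$U_k\subseteq\operatorname{ran}Q_k\subseteq U_k+2\theta_N\,\pi\Phi_k\sum_{j=1}^dE_k^j.$$
By (12) and Theorem 4, the support function of the last summand at $\xi$ is at most
$$2\theta_N9^N\|\langle\xi,P_k\rangle\|_1\le C\delta\,\|\langle\xi,P_k\rangle\|_\infty=C\delta\,h_{\widehat U_k}(\xi).$$
Choose $1/\delta=\lceil C/\varepsilon\rceil$ with $C$ sufficiently large. For a homogeneous part, replace $\pi$ by the linear map that selects it. □

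**Example.** Let $F_k(y,a)=(y_1+a,\ y_2+2y_1a+a^2)$ and $d=2$. Then $U_k=\{(t,t^2):|t|\le k\}$. Suppose that we keep $p$ of the original parameters and enclose all terms involving the others in a convex set. The result contains $(0,(k-p)^2)$. For fixed $p$ and large $k$, this point lies outside $U_k+\frac12\widehat U_k$. Thus (3) cannot be obtained by selecting important parameters alone: here the curvature is carried jointly by many small ones.

**Remark.** Suppose the state is divided into blocks, and each new block is an invertible linear function of its old value plus a polynomial in the earlier blocks and the inputs. If these polynomials vanish at zero and have bounded degree, the degree of the composition stays bounded. For large enough $d$ nothing is truncated, and Theorem 9 follows the exact reachable set of this discrete-time system.

We finally return to (1). A single-step method such as that of [1], truncated at degree $d$, supplies centers $\bar x_k$, with $\bar x_0=x_0$, and polynomials $\phi_k(y,a)$. Each solution satisfies
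$$x(t_k)-\bar x_k=\phi_k\big(x(t_{k-1})-\bar x_{k-1},a\big)+\text{error}$$
for some $a$ in the parameter cube. We put
$$F_k(y,a,e)=\phi_k(y,a)+r_ke,\qquad e\in[-1,1]^n,$$
where $r_k$ bounds, in the maximum norm, the sum of this error and the terms removed in (2). The value $r_k$ normally depends on the size of the current model, so simplification also affects later error bounds. This effect is controlled as well.

**Corollary 10.** *Suppose that*

- *the maps $\phi_k$ are admissible, and*
- *$r_k=\Omega_k(\nu_1,\dots,\nu_d)$ is a valid local error bound whenever $\nu_j\ge\max\|y_{k-1}^{(j)}\|$ for all $j$, where $\Omega_k$ is a given polynomial of degree at most $d'\ge1$ with nonnegative coefficients.*

*Let $U_k^+$ be the set computed without simplification, using the exact maxima and the bounds $r_k^+=(1+\varepsilon)\Omega_k$. Then, in exact arithmetic, one can compute $Q_k$ such that the reachable set $R(x_0,t_k)$ of (1) satisfies*
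$$R(x_0,t_k)-\bar x_k\subseteq\operatorname{ran}Q_k\subseteq U_k^++\varepsilon\operatorname{conv}(U_k^+\cup-U_k^+)\qquad\text{for all }k.$$
*The bounds of Theorem 9 hold, with constants also depending on $d'$.*

*Proof.* Apply Theorem 9 to the homogeneous parts, with accuracy a small multiple of $\varepsilon/d'$, and evaluate the resulting models on a grid. This gives upper bounds $\nu_j$ that exceed the exact maxima by a factor at most $(1+\varepsilon)^{1/d'}$. Use $r_k=\Omega_k(\nu)$, and let $U_k$ be the unsimplified set for these values $r_k$. By induction, $R(x_0,t_k)-\bar x_k\subseteq U_k$.

Suppose that $r_l\le r_l^+$ for $l<k$. Then $P_{k-1}$ is obtained from the polynomial defining $U_{k-1}^+$ by multiplying its error parameters by factors in $[0,1]$. The ranges of the homogeneous parts are therefore nested, which gives $r_k\le r_k^+$. Hence $U_k\subseteq U_k^+$ for all $k$, and Theorem 9 completes the proof. □

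## 6 Conclusions

For Taylor models of fixed degree whose steps have invertible linear parts, neither the number of parameters nor the error of simplification has to grow with time. In exact arithmetic, bounded memory suffices to follow the unsimplified nonconvex set to any relative accuracy. The coefficient bound on the range of the unsimplified model also stays within a constant factor of the true range.

These results control simplification only. The analytical and truncation errors of the single-step method remain, and they may themselves make the unsimplified model diverge. The algorithm stores auxiliary matrices in addition to the model that it returns. Its exponents grow with the lifted dimension, and the grid searches in Lemma 7 take time exponential in the number of parameters, so it is not practical as it stands. It remains open whether the dependence on the dimension can be made polynomial for each fixed degree $d\ge2$, and whether similar guarantees hold in floating-point arithmetic or with the coefficient threshold used in [1] in place of a fixed degree.
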